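# Boundedness and convergence of ADMM with an arbitrary penalty parameter for non-convex SICA-penalized regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shi, Wu, Xu and Jiao proved that their alternating direction method of multipliers (ADMM) for SICA-penalized least squares has a subsequence converging to a Karush–Kuhn–Tucker (KKT) point if the iterates are bounded and the multiplier increments vanish. They asked whether the boundedness assumption can be removed. Later descent analyses require a large penalty parameter and do not cover the value recommended for this algorithm. We prove that the iterates are bounded for every penalty parameter, data set and initial value, and that the objective always has finitely many stationary points. The whole sequence converges to a KKT point if and only if the multiplier increments vanish. For almost every response vector, it suffices that the increments eventually stay below a fixed positive level. The support is then identified in finitely many steps and the convergence is linear. An open set of examples shows that a condition on the increments is indispensable.

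**KEYWORDS:** ADMM; bounded iterates; linear convergence; SICA; transformed $L_1$ penalty

**MATHEMATICS SUBJECT CLASSIFICATIONS:** 62J07; 65K05; 90C26

## 1. Introduction

Sparse estimation with more variables than observations often leads to objectives that are neither convex nor coercive. Suppose that
$$y=X\beta+\varepsilon, \tag{1}$$
with response $y\in\mathbb R^n$, non-zero design $X\in\mathbb R^{n\times p}$ and noise $\varepsilon$. The smooth integration of counting and absolute deviation (SICA) method of Lv and Fan [1] estimates $\beta$ by minimizing
$$Q(\beta)=\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^p p_{\lambda,a}(\beta_j),\qquad p_{\lambda,a}(t)=\lambda\frac{(a+1)|t|}{|t|+a}, \tag{2}$$
where $\lambda,a>0$. This is the SICA-penalized least squares (SPLS) problem. Since the penalty is bounded, $Q$ is bounded on $\ker X$ and is never coercive when $p>n$.

The SICA penalty is also known as the transformed $L_1$ penalty. Lin and Lv [2] give its thresholding operator in closed form. Zhang and Xin [3] study iterative thresholding and prove boundedness of the iterates for a zero initial value and sufficiently large $\lambda$. In [4] they show that (2) has finitely many local minimizers.

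Shi et al. [5] solve (2) by the alternating direction method of multipliers (ADMM) [6], with primal variables $\beta,\theta$, multiplier $\tau$ and penalty parameter $\rho>0$. Following Wen et al. [7], they prove in [5, Theorem 2.1] that some subsequence converges to a Karush–Kuhn–Tucker (KKT) point if $\{\theta^k\}$ is bounded and $\|\tau^{k+1}-\tau^k\|\to0$. They leave open whether boundedness needs to be assumed.

The general theory of non-convex ADMM relies on a merit function that decreases when $\rho$ is large relative to $L=\|X^{\mathrm T}X/n\|$; see [8–10]. Themelis and Patrinos [11] obtain the range $\rho>L$ for a convex smooth loss and show that it is tight for general regularizers. Their boundedness result requires bounded level sets. More recently, Mei et al. [12] prove subsequential convergence for coercive objectives when $\rho$ exceeds both $\sqrt2L$ and the weak convexity modulus. Lin et al. [13] obtain whole-sequence convergence and rates for level-bounded objectives and sufficiently large $\rho$. Barber and Sidky [14] work instead under restricted strong convexity.

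These results do not settle the question in [5]. Besides the lack of coercivity, $\sqrt n$-normalized columns force $L\ge p/n>1$ when $p>n$. Thus the value $\rho=1$ recommended in [5] always lies outside the range $\rho>L$.

Our contributions are threefold. All hold for **every $\rho>0$ and every design**.

- First, the iterates always enter and remain in an explicit ball that does not depend on the initial value (Theorem 2.1). This answers the question in [5].
- Second, $Q$ has at most $7^p$ stationary points, including saddle points (Theorem 2.2). The whole sequence converges to a KKT point if and only if $\|\tau^{k+1}-\tau^k\|\to0$ (Theorem 2.3).
- Third, for almost every $y$ there is a $\nu>0$ such that $\limsup_k\|\tau^{k+1}-\tau^k\|<\nu$ already implies finite support identification and linear convergence (Theorem 2.4).

We also show that, without a condition on the increments, even subsequential convergence to a KKT point fails on an open set of data.

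Several ideas in the proofs have precedents. The boundedness argument is in the spirit of the perceptron cycling theorem of Block and Levin [15] and of Meshulam's theorem on products of projections [16]; see also [17]. Deducing convergence from vanishing steps and isolated limit points is Ostrowski's classical argument, used for other thresholding algorithms in [18,19]. Liang et al. [20] prove finite identification and local linear convergence for convex ADMM. Drusvyatskiy et al. [21] study generic non-degeneracy in semialgebraic optimization. For arbitrary $\rho$ we need a further generic property, namely that the linearized iteration has no eigenvalue anywhere on the unit circle.

Section 2 recalls the algorithm and proves the four theorems. Section 3 gives two examples that show the limits of these results. Section 4 concludes.

## 2. SPLS–ADMM algorithm

We first reduce the algorithm to a single recursion. We then prove boundedness and count the stationary points. Finally, we combine these facts to obtain convergence and its rate.

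### 2.1. Methodology

Put
$$A=\frac{X^{\mathrm T}X}{n},\quad b=\frac{X^{\mathrm T}y}{n},\quad W=\rho(A+\rho I)^{-1},\quad c=(A+\rho I)^{-1}b,\quad \kappa=\lambda a(a+1).$$
The symmetric matrix $W$ has its eigenvalues in $(0,1]$. The SICA thresholding operator is
$$\mathbb T(z)=\arg\min_{t\in\mathbb R}\left\{\tfrac12(t-z)^2+\rho^{-1}p_{\lambda,a}(t)\right\}, \tag{3}$$
and it acts on vectors coordinate-wise. With $u^k=\tau^k/\rho$, the SPLS–ADMM iteration of [5] is
$$\begin{aligned}
\beta^{k+1}&=W(\theta^k-u^k)+c,\\
\theta^{k+1}&\in\mathbb T(\beta^{k+1}+u^k),\\
u^{k+1}&=u^k+\beta^{k+1}-\theta^{k+1}.
\end{aligned} \tag{4}$$
A *run* is any sequence $w^k=(\beta^k,\theta^k,\tau^k)$ satisfying (4). The initial value and the choices among tied minimizers are arbitrary. A *KKT point* is a triple $w^*=(\beta^*,\theta^*,\tau^*)$ with
$$\theta^*\in\mathbb T(\beta^*+\tau^*/\rho),\qquad A\beta^*-b+\tau^*=0,\qquad \beta^*=\theta^*. \tag{5}$$
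This is system (15) of [5], written with an inclusion because (3) may have two minimizers.

Write $z^k=\theta^k+u^k$, and let $\Delta v^k=v^{k+1}-v^k$ for any sequence $\{v^k\}$. By (4), $z^{k+1}=\beta^{k+1}+u^k$. Hence $\theta^k\in\mathbb T(z^k)$ for $k\ge1$, and
$$z^{k+1}=Wz^k+(I-2W)u^k+c. \tag{6}$$
Since $\Delta z^k=\beta^{k+1}-\theta^k$, the first line of (4) also gives
$$A\theta^k-b+\tau^k=-(A+\rho I)\Delta z^k. \tag{7}$$

The following facts about $\mathbb T$ are standard (cf. [2,3,5]).

**Lemma 2.1:** *The graph of $\mathbb T$ is closed. Let $z\in\mathbb R$, $\theta\in\mathbb T(z)$, $u=z-\theta$ and $\tau=\rho u$.*

*(i) Both $\theta$ and $u$ lie between $0$ and $z$, and*
$$\tau=\frac{\kappa\operatorname{sgn}(\theta)}{(|\theta|+a)^2}\ \text{ if }\theta\ne0,\qquad |\tau|\le\frac{\kappa}{a^2}\ \text{ if }\theta=0. \tag{8}$$

*(ii) Suppose that $T^*=\sqrt{2\lambda(a+1)/\rho}-a/2$ exceeds $a/2$. If $0\le z<T^*$, then $\theta=0$. If $z>T^*$, then $\theta>0$ and $0<u<a/2$.*

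**Proof:** Closedness follows by passing to the limit in the inequality that defines a minimizer. If $t$ is outside the segment between $0$ and $z$, projecting it onto that segment strictly decreases the objective in (3). Relation (8) is the first-order condition. This proves (i).

For $t>0$, the objective at $t$ minus its value at $0$ is $t\{g(t)-z\}$, where
$$g(t)=\frac t2+\frac{\lambda(a+1)}{\rho(t+a)}.$$
The function $g$ is strictly convex, with minimum $T^*$ at $t^*=T^*-a/2$. This settles the case $0\le z<T^*$. If $z>T^*$, then $\theta>0$, $g(\theta)<z$ and $g(\theta)-z+\theta g'(\theta)=0$. Thus $g'(\theta)>0$, so $\theta>t^*$ and $0<u<\kappa/\{\rho(t^*+a)^2\}=a/2$. ■

### 2.2. Boundedness analysis

Let $N=\ker X$ and $d=\dim N$. Let $\mathcal F$ be the finite family of subspaces
$$\{v\in N: v_j=0\text{ for all }j\in J\},\qquad J\subseteq\{1,\dots,p\}.$$
It contains $N$ and $\{0\}$. Write $P_E$ for the orthogonal projector onto $E$ and $e_j$ for the $j$th coordinate vector. Let $\eta$ be the smallest non-zero value of $\|P_Ee_j\|$ over $E\in\mathcal F$ and $1\le j\le p$, with $\eta=1$ if $d=0$. With $\sigma$ the smallest positive eigenvalue of $A$, define
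$$U=\frac{\sqrt p\,\kappa}{\rho a^2},\qquad D=\frac{2\{(\rho+\sigma)U+\|b\|\}}{\sigma},\qquad R=3D\left(1+\frac1\eta\right)^d. \tag{9}$$

**Theorem 2.1 (Boundedness of SPLS–ADMM):** *For every $\rho>0$, every run is bounded. For all sufficiently large $k$, each of $\beta^k,\theta^k,u^k,z^k$ has norm at most $R$.*

**Proof:** *Step 1: the component in $N^\perp$.* Put $P=P_N$. By Lemma 2.1, for $k\ge1$,
$$\|u^k\|\le U\le D,\qquad u_j^kz_j^k\ge0\quad(1\le j\le p). \tag{10}$$
The matrix $W$ is the identity on $N$ and has norm $\rho/(\rho+\sigma)$ on $N^\perp$. Also $\|I-2W\|\le1$ and $b,c\in N^\perp$. Therefore (6) gives
$$Pz^{k+1}=Pz^k-Pu^k \tag{11}$$
and
$$\|(I-P)z^{k+1}\|\le\frac{\rho}{\rho+\sigma}\|(I-P)z^k\|+U+\frac{\|b\|}{\rho+\sigma}.$$
Hence $\limsup_k\|(I-P)z^k\|\le D/2$. Choose $k_0\ge1$ such that $\|(I-P)z^k\|\le D$ for $k\ge k_0$.

*Step 2: a Lyapunov function for the component in $N$.* Let $\ell_i=3D\{(1+1/\eta)^i-1\}$, so that $\ell_0=0$ and $\eta(\ell_{i+1}-\ell_i)=\ell_i+3D$. Define
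$$V(z)=\max_{E\in\mathcal F}\left\{\|P_Ez\|^2+\ell_{d-\dim E}^2\right\}. \tag{12}$$
Then $V(z)\ge\max\{\|Pz\|^2,\ell_d^2\}$. We claim that, if $k\ge k_0$ and $V(z^{k+1})>\ell_d^2$, there is an index $j$ with
$$|z_j^k|\ge D,\qquad V(z^{k+1})\le V(z^k)-6D|u_j^k|. \tag{13}$$

Let $E$ attain the maximum in (12) at $z^{k+1}$. Then $E\ne\{0\}$. Put $i=d-\dim E$, $v=P_Ez^{k+1}$ and $S=\{j:P_Ee_j\ne0\}$. The set $S$ is non-empty, and $v$ vanishes outside it. Comparing $E$ with $N$ in (12) gives
$$\|Pz^{k+1}-v\|^2=\|Pz^{k+1}\|^2-\|v\|^2\le\ell_i^2.$$
By (11), $z^k-v=(I-P)z^k+Pu^k+(Pz^{k+1}-v)$, and so
$$\|z^k-v\|\le\ell_i+2D. \tag{14}$$

For $j\in S$, the subspace $E_j=E\cap e_j^\perp$ belongs to $\mathcal F$. It is the orthogonal complement of $P_Ee_j$ in $E$, so its dimension is $\dim E-1$. Comparing $E$ with $E_j$ gives
$$\frac{v_j^2}{\|P_Ee_j\|^2}=\|P_Ez^{k+1}\|^2-\|P_{E_j}z^{k+1}\|^2\ge\ell_{i+1}^2-\ell_i^2\ge(\ell_{i+1}-\ell_i)^2.$$
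Thus $|v_j|\ge\ell_i+3D$. By (14), $z_j^k$ has the sign of $v_j$ and $|z_j^k|\ge D$. By (10), $v_ju_j^k\ge3D|u_j^k|$ for every $j\in S$. Finally, (11) implies $P_Ez^k=v+P_Eu^k$, so
$$V(z^k)\ge\|v+P_Eu^k\|^2+\ell_i^2\ge V(z^{k+1})+2\langle v,u^k\rangle\ge V(z^{k+1})+6D\sum_{j\in S}|u_j^k|.$$
This proves (13).

If instead $V(z^{k+1})=\ell_d^2$, then $V(z^{k+1})\le V(z^k)$ trivially. Hence $V(z^k)$ is non-increasing for $k\ge k_0$. Together with Step 1, this shows that $M=\sup_k\|z^k\|$ is finite.

*Step 3: the radius.* Whenever $k\ge1$ and $|z_j^k|\ge D$, Lemma 2.1(i) gives
$$|u_j^k|\ge\min\left\{D,\frac{\kappa}{\rho(M+a)^2}\right\}>0.$$
Each use of (13) therefore lowers $V$ by at least a fixed positive amount, and this can happen only finitely often. For large $k$ we obtain $V(z^k)=\ell_d^2$, and hence $\|z^k\|\le\ell_d+D=R-2D$. The remaining bounds follow from $\|\theta^k\|,\|u^k\|\le\|z^k\|$ and $\beta^k=z^k-u^{k-1}$. ■

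**Remark 2.1:** Steps 1 and 2 use the penalty only through (10). Boundedness therefore persists if $\lambda$ varies within a bounded range from one iteration to the next, as in continuation with the multiplier carried over. It also holds for the SCAD, MCP and $L_0$ penalties. These are even and non-decreasing in $|t|$, which gives the sign condition. They are also bounded, so comparison with $t=z$ in (3) bounds $u$.

### 2.3. Stationary points

A vector $\theta$ is *stationary* if all directional derivatives of $Q$ at $\theta$ are non-negative. Equivalently, with $\tau=b-A\theta$, each pair $(\theta_j,\tau_j)$ satisfies (8). By Lemma 2.1, every KKT point has the form $(\theta,\theta,b-A\theta)$ with $\theta$ stationary.

We use two classical facts.

- The image of a complex algebraic set under a polynomial map to $\mathbb C$ is finite or has finite complement. This is a case of Chevalley's theorem [22].
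- If $m$ polynomial equations of degree at most three have finitely many common solutions in $\mathbb C^m$, they have at most $3^m$. This is a case of Bézout's inequality [23].

**Theorem 2.2 (Finiteness of the stationary set):** *For all $X$, $y$ and $\lambda,a>0$, the function $Q$ has at most $7^p$ stationary points. In particular, there are at most $7^p$ KKT points for each $\rho>0$.*

**Proof:** Fix a support $S$ of size $m\ge1$ and signs $s_j\in\{-1,1\}$ for $j\in S$. Let $Z$ have columns $s_jX_j/\sqrt n$, $j\in S$, where $X_j$ is the $j$th column of $X$. Put $f=y/\sqrt n+aZ\mathbf 1$. If $\theta$ is stationary with this support and these signs, then $x=(|\theta_j|+a)_{j\in S}$ solves
$$x_j^2\,[Z^{\mathrm T}(f-Zx)]_j=\kappa,\qquad j\in S. \tag{15}$$

Let $\mathcal V$ be the set of all *complex* solutions of (15). For $x\in\mathcal V$, write $r=f-Zx$ and $g=Z^{\mathrm T}r$. Then $|x_j||g_j|=\sqrt{\kappa|g_j|}$. Since $Z$ is real,
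$$\|r\|^2=\bar r^{\mathrm T}f-\bar g^{\mathrm T}x\le\|f\|\|r\|+m\sqrt{\kappa\|Z\|\|r\|}.$$
It follows that $r$, and hence $g$, is bounded on $\mathcal V$.

Each $g_j$ is a polynomial in $x$ with bounded image on $\mathcal V$. By Chevalley's theorem this image is finite. Since $x_j^2g_j=\kappa\ne0$, each $x_j$ also takes finitely many values on $\mathcal V$. Thus $\mathcal V$ is finite, and $|\mathcal V|\le3^m$ by Bézout's inequality. Summing over supports and signs, with one point allowed for $m=0$, gives $\sum_{m=0}^p\binom pm2^m3^m=7^p$. ■

**Remark 2.2:** No general position assumption is needed. In contrast, the lasso, SCAD and MCP objectives can have a continuum of stationary points when two columns of $X$ coincide.

### 2.4. Convergence analysis

The next lemma shows that small multiplier increments confine a run near a single KKT point.

**Lemma 2.2:** *Fix $X,y,\lambda,a,\rho$. For each $\delta>0$ there is a $\nu>0$ with the following property. For every run with $\limsup_k\|\Delta\tau^k\|<\nu$, there is a KKT point $w^*$ such that $\|w^k-w^*\|<\delta$ for all large $k$.*

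**Proof:** By Theorem 2.2, we may decrease $\delta$ so that distinct KKT points are more than $3\delta$ apart. Consider a run with $\limsup_k\|\Delta\tau^k\|<\nu$ and put $\mu=\nu/\rho$. For large $k$ we have $\|\Delta u^k\|\le\mu$ and, by Theorem 2.1, $\|z^k\|\le R$.

Taking differences in (6) gives $\Delta z^{k+1}=W\Delta z^k+(I-2W)\Delta u^k$. On $N^\perp$ this yields
$$\limsup_k\|(I-P)\Delta z^k\|\le(1+\rho/\sigma)\mu.$$
On $N$ it yields $\|P\Delta z^{k+l}-P\Delta z^k\|\le l\mu$ for large $k$ and all $l\ge0$. Summing over $0\le l<m$, we get
$$m\|P\Delta z^k\|\le\|Pz^{k+m}-Pz^k\|+\frac{m(m-1)}2\mu\le2R+\frac{m(m-1)}2\mu.$$
The choice $m=\lceil2\sqrt{R/\mu}\,\rceil$ now gives
$$\limsup_k\|\Delta z^k\|\le(1+\rho/\sigma)\mu+2\sqrt{R\mu}. \tag{16}$$

Define $F(w)=\|\beta-\theta\|+\|A\theta-b+\tau\|$. We have
$$\beta^k-\theta^k=\Delta u^{k-1},\qquad \Delta\theta^k=\Delta z^k-\Delta u^k,\qquad \Delta\beta^k=\Delta z^k-\Delta u^{k-1}.$$
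Together with (7) and (16), these identities give a constant $C$, independent of $\nu$ and of the run, such that
$$\limsup_k\left\{F(w^k)+\|\Delta w^k\|\right\}\le C(\nu+\sqrt\nu). \tag{17}$$

Every run eventually stays in the compact set
$$\Gamma=\{w:\ \|\beta\|,\|\theta\|,\|\tau/\rho\|\le R,\ \ \theta\in\mathbb T(\theta+\tau/\rho)\}.$$
All zeros of $F$ in $\Gamma$ are KKT points. Hence there is an $F_0>0$ such that $F\ge F_0$ at all points of $\Gamma$ whose distance from every KKT point is at least $\delta$. Choose $\nu$ with $C(\nu+\sqrt\nu)<\min\{F_0,\delta\}$. For large $k$, (17) places $w^k$ within $\delta$ of a KKT point and gives $\|\Delta w^k\|<\delta$. By the separation of the KKT points, this point is the same for $k$ and $k+1$. ■

**Theorem 2.3 (Convergence property of SPLS–ADMM):** *For every $\rho>0$ and every run, the following statements are equivalent:*

*(a) $\|\tau^{k+1}-\tau^k\|\to0$;*

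*(b) $\|\theta^{k+1}-\theta^k\|\to0$;*

*(c) $\|\beta^{k+1}-\beta^k\|\to0$;*

*(d) the whole sequence $(\beta^k,\theta^k,\tau^k)$ converges to a KKT point.*

**Proof:** Clearly (d) implies the other statements. Under (a), Lemma 2.2 applies for every $\delta>0$. There are finitely many KKT points, so the point it provides is the same for all small $\delta$. This proves (d).

By (4),
$$\Delta\beta^{k+1}=W(\Delta\theta^k-\Delta u^k),\qquad \Delta\theta^{k+1}+\Delta u^{k+1}=\Delta\beta^{k+1}+\Delta u^k. \tag{18}$$
Under (b), these identities give $\Delta u^{k+1}=(I-W)\Delta u^k+o(1)$. Since $\|I-W\|<1$, (a) follows.

Under (c), the first identity and the invertibility of $W$ give $\Delta\theta^k-\Delta u^k\to0$. The second then gives $2\Delta u^{k+1}=\Delta u^k+o(1)$, and (a) follows again. ■

**Remark 2.3:** The quantity in (c) is the one monitored by the stopping rule in [5]. If $\rho=1$ and the columns are $\sqrt n$-normalized, the limit in (d) gives a coordinate-wise minimizer of $Q$ by [5, Theorem 2.2].

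In the range $\rho>L$, condition (a) follows from a known descent argument. The proof below is a version of the Douglas–Rachford envelope argument in [11].

**Corollary 2.1:** *If $\rho>L$, every run converges to a KKT point.*

**Proof:** The eigenvalues of $\Sigma=2W-I$ lie in $(0,1]$, so $B=(\Sigma^{-1}-I)/2$ is positive semidefinite. Choose $\beta^\dagger$ with $A\beta^\dagger=b$. Then (6) reads $\Sigma^{-1}\Delta z^k=-B(z^k-\beta^\dagger)-u^k$. Define
$$\Psi(z)=\tfrac12\langle B(z-\beta^\dagger),z-\beta^\dagger\rangle+\min_\theta\Big\{\tfrac12\|\theta-z\|^2+\rho^{-1}\sum_jp_{\lambda,a}(\theta_j)\Big\}\ge0.$$
For $k\ge1$, using $\theta^k$ as a trial point in $\Psi(z^{k+1})$ gives
$$\Psi(z^{k+1})-\Psi(z^k)\le-\langle\Sigma^{-1}\Delta z^k,\Delta z^k\rangle+\tfrac12\langle(B+I)\Delta z^k,\Delta z^k\rangle\le-\tfrac12\|\Delta z^k\|^2.$$
Hence $\Delta z^k\to0$, and $\Sigma\Delta u^k=W\Delta z^k-\Delta z^{k+1}\to0$. Theorem 2.3 applies. ■

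### 2.5. Convergence rate

For almost all responses, a weaker hypothesis gives a stronger conclusion.

**Theorem 2.4 (Linear convergence and support identification):** *Fix any $X$ and $\lambda,a,\rho>0$. For Lebesgue-almost every $y\in\mathbb R^n$ there are $\nu>0$ and $q\in(0,1)$ such that every run with*
$$\limsup_{k\to\infty}\|\tau^{k+1}-\tau^k\|<\nu$$
*converges to a KKT point $w^*$ and satisfies*
$$\|w^k-w^*\|=O(q^k),\qquad \operatorname{sgn}(\theta^k)=\operatorname{sgn}(\theta^*)\ \text{ for all large }k.$$
*The exceptional set of responses and the constants $\nu,q$ do not depend on the run.*

**Proof:** Let $S\subseteq\{1,\dots,p\}$ and $h\in\mathbb R^S$ with all $h_j\ne\rho$. Let $G(h)$ be the diagonal matrix with entries $h_j/(h_j-\rho)$ for $j\in S$ and $1$ for $j\notin S$. Put
$$J(h)=W+(I-2W)G(h). \tag{19}$$
Call $h$ *admissible* if all $h_j\ne\rho$ and $J(h)$ has no eigenvalue of modulus one. This is an open condition. Call a stationary point $\theta$, with support $S$ and $\tau=b-A\theta$, *regular* if
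$$|\tau_j|<\frac\kappa{a^2}\ \text{ for }j\notin S,\qquad\text{and}\qquad h=\left(\frac{2\kappa}{(|\theta_j|+a)^3}\right)_{j\in S}\text{ is admissible}. \tag{20}$$

*Step 1: if all $h_j>0$, then $th$ is admissible for all but finitely many $t>0$.* We first examine $t=-1$, which corresponds to reversing the curvature of the penalty. The diagonal matrix $H=I-2G(-h)$ has entries in $[-1,1)$, and
$$2J(-h)-I=(2W-I)H.$$
The right side has norm at most one. Every eigenvalue $\zeta$ of $J(-h)$ thus satisfies $|2\zeta-1|\le1$, so either $|\zeta|<1$ or $\zeta=1$.

Suppose that $J(-h)v=v$. Then $(2W-I)Hv=v$, so $\|Hv\|\ge\|v\|$. This forces $Hv=-v$. Hence $Wv=0$, and $v=0$. Therefore $J(-h)$ has spectral radius less than one.

The eigenvalues of a Kronecker product $J\otimes J$ are the pairwise products of those of $J$. Consequently the rational function
$$\phi(t)=\det\{I-J(th)\otimes J(th)\}$$
satisfies $\phi(-1)\ne0$ and has finitely many zeros. If $t$ is real and $J(th)$ has an eigenvalue $\zeta$ of modulus one, then $\bar\zeta$ is also an eigenvalue, and $\zeta\bar\zeta=1$ gives $\phi(t)=0$. Excluding these zeros and the values $\rho/h_j$ completes Step 1.

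*Step 2: for almost every $y$, all stationary points are regular.* Fix $s\in\{-1,0,1\}^p$ with support $S$. On the open cone
$$\Omega_s=\{r\in\mathbb R^n:s_jX_j^{\mathrm T}r>0\text{ for }j\in S\},$$
define $\tau(r)=X^{\mathrm T}r/n$ and
$$\theta_j(r)=s_j\left(\sqrt{\kappa/|\tau_j(r)|}-a\right),\qquad h_j(r)=2\kappa^{-1/2}|\tau_j(r)|^{3/2}\qquad(j\in S).$$
Set $\theta_j(r)=0$ for $j\notin S$, and $\Phi_s(r)=r+X\theta(r)$. None of these maps depends on $y$.

Let $\mathcal B_s$ consist of those $r\in\Omega_s$ for which $h(r)$ is not admissible or some $|\tau_j(r)|$ equals $\kappa/a^2$. This set is relatively closed in $\Omega_s$. For $t>0$ we have $\tau(tr)=t\tau(r)$ and $h(tr)=t^{3/2}h(r)$. By Step 1, $\mathcal B_s$ meets each ray from the origin in finitely many points. Integration in polar coordinates shows that $\mathcal B_s$ is a null set. Since $\Phi_s$ is smooth on $\Omega_s$, the image $\Phi_s(\mathcal B_s)$ is also null.

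Now suppose that $\theta$ is a non-regular stationary point for the response $y$, with sign vector $s$. By (8), its residual $r=y-X\theta$ lies in $\Omega_s$, we have $\theta=\theta(r)$, and $h(r)$ is the vector in (20). Thus $r\in\mathcal B_s$ and $y=\Phi_s(r)$. All such responses lie in the null set $\bigcup_s\Phi_s(\mathcal B_s)$.

*Step 3: runs that stay near a regular KKT point.* Fix $y$ outside this null set. Let $w^*$ be a KKT point, with sign vector $s=\operatorname{sgn}(\theta^*)$, support $S$ and $h$ as in (20). Put $z^*=\theta^*+\tau^*/\rho$ and $J=J(h)$.

If $k\ge1$ and $w^k$ is close enough to $w^*$, then $\operatorname{sgn}(\theta^k)=s$. This is clear on $S$. For $j\notin S$, a small non-zero $\theta_j^k$ would make $|\tau_j^k|$ close to $\kappa/a^2$ by (8), which (20) excludes.

For such $k$ we have $u_j^k=z_j^k$ when $j\notin S$. When $j\in S$,
$$z_j^k=\psi_j(\theta_j^k),\qquad \psi_j(t)=t+\frac{s_j\kappa}{\rho(s_jt+a)^2}.$$
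Since $\psi_j'(\theta_j^*)=1-h_j/\rho\ne0$, the function $\psi_j$ has a smooth local inverse. Thus, near $w^*$, $u^k$ is a fixed smooth function of $z^k$ whose derivative at $z^*$ is $G(h)$. The constant sequence $w^*$ is itself a run. Writing $\xi^k=z^k-z^*$, we therefore obtain from (6)
$$\xi^{k+1}=J\xi^k+O(\|\xi^k\|^2), \tag{21}$$
where the neighbourhood and the implied constant do not depend on the run.

We finish with the standard cone argument for hyperbolic fixed points [24]. Split $\mathbb R^p=E_-\oplus E_+$ into the invariant subspaces of $J$ for the eigenvalues inside and outside the unit circle. There are norms $|\cdot|$ on these subspaces and constants $0<\gamma<q<1$ such that
$$|J\xi_-|\le(q-\gamma)|\xi_-|,\qquad |J\xi_+|\ge(q^{-1}+\gamma)|\xi_+|\qquad(\xi_\pm\in E_\pm).$$
Set $|\xi|=\max\{|\xi_-|,|\xi_+|\}$. Choose $\delta>0$ so small that, whenever $\|w^k-w^*\|<\delta$, the preceding conclusions hold and the remainder in (21) has norm $|\cdot|$ at most $\gamma|\xi^k|$.

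Suppose that $\|w^k-w^*\|<\delta$ for all $k\ge k_1\ge1$. Then $|\xi_-^{k+1}|\le q|\xi^k|$ for these $k$. If $|\xi_+^k|>|\xi_-^k|$ for some $k\ge k_1$, then
$$|\xi_+^{k+1}|\ge q^{-1}|\xi^k|>|\xi_-^{k+1}|.$$
By induction $|\xi^k|$ would tend to infinity, which is impossible. Hence $|\xi^k|=|\xi_-^k|$ and $|\xi^{k+1}|\le q|\xi^k|$ for all $k\ge k_1$. Since $u^k$ and $\theta^k$ are locally Lipschitz functions of $z^k$, and $\beta^k=z^k-u^{k-1}$, we get $\|w^k-w^*\|=O(q^k)$.

By Theorem 2.2, one pair $(\delta,q)$ serves for all KKT points. Lemma 2.2 applied with this $\delta$ supplies $\nu$. ■

**Remark 2.4:** If the noise in (1) has a density, Theorem 2.4 applies with probability one. When the columns of $X$ are centred, this remains true after centring $y$, because $X^{\mathrm T}y$ is unchanged. Every run then has exactly one of two behaviours: it converges linearly, or its primal residual satisfies $\limsup_k\|\beta^k-\theta^k\|\ge\nu/\rho$.

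## 3. Examples

We now show that the conditions in Theorem 2.3 can fail, and that the exceptional set in Theorem 2.4 can be non-empty.

### 3.1. Failure of convergence on an open set of data

Themelis and Patrinos [11] give non-convergence examples for general non-convex splitting. The next result concerns the SICA problem itself, with the zero initial value used in [5].

**Proposition 3.1:** *Suppose that $n\ge2$, $p\ge19\rho$ and $T^*\ge10a$, with $T^*$ as in Lemma 2.1. There is a non-empty open set of data $(X,y)$, containing centred and $\sqrt n$-normalized data, on which every run with $(\theta^0,\tau^0)$ sufficiently close to zero satisfies*
$$|\beta_j^k-\theta_j^k|\ge0.45\,T^*\qquad(k\ge2,\ 1\le j\le p).$$
*In particular, no subsequence converges to a KKT point.*

**Proof:** Choose a centred $x\in\mathbb R^n$ with $\|x\|^2=n$. First take $X=x\mathbf 1^{\mathrm T}$ and $y=0.7T^*(\rho+p)x$. Let $\omega=\rho/(\rho+p)\le1/20$, and write $\operatorname{av}(v)$ for the mean of the entries of $v$. Then
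$$Wv=v-(1-\omega)\operatorname{av}(v)\mathbf 1,\qquad c=0.7T^*\mathbf 1.$$
Put $\mathcal C=[0.5T^*,0.9T^*]^p$. For $z\in\mathcal C$ and $u\in[0,a/2]^p$, define
$$z'=(I-W)z+c,\qquad z''=Wz'+(I-2W)u+c.$$
We have $z'=\zeta\mathbf 1$ with $\zeta\in[1.175T^*,1.6T^*]$, and
$$z_j''=\omega\zeta+2(1-\omega)\operatorname{av}(u)-u_j+0.7T^*\in[0.65T^*,0.88T^*].$$
By compactness and continuity, the inclusions
$$z'\in(T^*,\infty)^p,\qquad z''\in\mathcal C,\qquad c\in\operatorname{int}\mathcal C \tag{22}$$
hold for all such $z,u$ and all data in a neighbourhood of the chosen pair.

For these data, $z^1\in\mathcal C$ if $(\theta^0,\tau^0)$ is near zero. Suppose that $z^k\in\mathcal C$ with $k\ge1$. Lemma 2.1(ii) gives $u^k=z^k$, so $z^{k+1}\in(T^*,\infty)^p$ by (6) and (22). The same lemma gives $u^{k+1}\in[0,a/2]^p$, and hence $z^{k+2}\in\mathcal C$.

Thus $u_j^k\ge0.5T^*$ for odd $k$, while $u_j^k\le0.05T^*$ for even $k\ge2$. The result follows from $\beta^k-\theta^k=u^k-u^{k-1}$. ■

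For the values $\rho=1$ and $a=0.01$ used in [5], Proposition 3.1 applies whenever $p\ge19$ and $\lambda\ge0.006$. The estimated model alternates between the empty model and the full model.

### 3.2. Sublinear convergence for an exceptional response

Take $p=1$, $A=1$, $b=2$, $a=1$, $\lambda=2$ and $\rho=9$. Then $\kappa=4$, and the objective in (3) is strictly convex. For $\theta>0$, the relation $\theta\in\mathbb T(z)$ is equivalent to $z=\psi(\theta)$, where $\psi(\theta)=\theta+4/\{9(\theta+1)^2\}$ and $\psi'(1)=8/9$.

Start with $\theta^0$ slightly larger than $1$ and $\tau^0=4/(\theta^0+1)^2$. While $\theta^k>0$, (7) gives
$$z^{k+1}=z^k-\frac{(\theta^k-1)^2(\theta^k+2)}{10(\theta^k+1)^2}.$$
Hence $\xi^k=z^k-\psi(1)$ satisfies $\xi^{k+1}=\xi^k-\alpha(\xi^k)^2+O(|\xi^k|^3)$ for a constant $\alpha>0$. If $\xi^0>0$ is small, then $\xi^k$ decreases to zero and $1/\xi^{k+1}-1/\xi^k\to\alpha$. Therefore $\xi^k\sim1/(\alpha k)$. The run converges, but not linearly.

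## 4. Concluding remarks

We have shown that SPLS–ADMM is bounded for every penalty parameter, so the boundedness assumption in [5, Theorem 2.1] is redundant. The other assumption of that theorem is necessary and sufficient for convergence of the whole sequence. For almost every response it can be weakened to a fixed positive tolerance, and the convergence is then linear.

Some of the arguments apply beyond SICA. Remark 2.1 extends boundedness to other bounded penalties. The finiteness argument of Theorem 2.2 applies whenever the derivative of the penalty on $(0,\infty)$ is $1/\pi(t)$ for a non-constant polynomial $\pi$, as for the logarithmic and seamless-$L_0$ [25] penalties. Indeed, the equations $\pi(x_j)g_j=1$ give $|x_jg_j|\le C(1+|g_j|)$, which again bounds the complex residual.

Our results do not assert that the limit is a local minimizer. By Proposition 3.1, they also cannot be extended to unconditional convergence at $\rho=1$. It remains to find statistical conditions on the design and the signal under which the equivalent conditions of Theorem 2.3 hold at $\rho=1$ with high probability.

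## References

[1] Lv J, Fan Y. A unified approach to model selection and sparse recovery using regularized least squares. Ann Statist. 2009;37:3498–3528.

[2] Lin W, Lv J. High-dimensional sparse additive hazards regression. J Amer Statist Assoc. 2013;108:247–264.

[3] Zhang S, Xin J. Minimization of transformed $L_1$ penalty: closed form representation and iterative thresholding algorithms. Commun Math Sci. 2017;15:511–537.

[4] Zhang S, Xin J. Minimization of transformed $L_1$ penalty: theory, difference of convex function algorithm, and robust application in compressed sensing. Math Program. 2018;169:307–336.

[5] Shi Y, Wu Y, Xu D, Jiao Y. An ADMM with continuation algorithm for non-convex SICA-penalized regression in high dimensions. J Stat Comput Simul. 2018;88:1826–1846.

[6] Boyd S, Parikh N, Chu E, et al. Distributed optimization and statistical learning via the alternating direction method of multipliers. Found Trends Mach Learn. 2011;3:1–122.

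[7] Wen Z, Yang C, Liu X, et al. Alternating direction methods for classical and ptychographic phase retrieval. Inverse Probl. 2012;28:115010.

[8] Li G, Pong TK. Global convergence of splitting methods for nonconvex composite optimization. SIAM J Optim. 2015;25:2434–2460.

[9] Hong M, Luo ZQ, Razaviyayn M. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. SIAM J Optim. 2016;26:337–364.

[10] Wang Y, Yin W, Zeng J. Global convergence of ADMM in nonconvex nonsmooth optimization. J Sci Comput. 2019;78:29–63.

[11] Themelis A, Patrinos P. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J Optim. 2020;30:149–181.

[12] Mei S, Ke C, Lou Y, Ahn M. ADMM and linearized ADMM for weakly convex minimization; 2026. Preprint arXiv:2609.12167.

[13] Lin H, Yang J, Chen S, Ma S. Fixed-parameter ADMM for nonconvex nonsmooth optimization; 2026. Preprint arXiv:2612.33172.

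[14] Barber RF, Sidky EY. Convergence for nonconvex ADMM, with applications to CT imaging; 2020. Preprint arXiv:2006.07278.

[15] Block HD, Levin SA. On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc Amer Math Soc. 1970;26:229–235.

[16] Meshulam R. On products of projections. Discrete Math. 1996;154:307–310.

[17] Harks T. Polyhedral invariance and quantitative bounds for robust greedy dynamics; 2026. Preprint arXiv:2609.18342.

[18] Zeng J, Lin S, Wang Y, Xu Z. $L_{1/2}$ regularization: convergence of iterative half thresholding algorithm. IEEE Trans Signal Process. 2014;62:2317–2329.

[19] Woodworth J, Chartrand R. Compressed sensing recovery via nonconvex shrinkage penalties. Inverse Probl. 2016;32:075004.

[20] Liang J, Fadili J, Peyré G. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. J Optim Theory Appl. 2017;172:874–913.

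[21] Drusvyatskiy D, Ioffe AD, Lewis AS. Generic minimizing behavior in semialgebraic optimization. SIAM J Optim. 2016;26:513–534.

[22] Harris J. Algebraic geometry: a first course. New York: Springer; 1992.

[23] Fulton W. Intersection theory. 2nd ed. Berlin: Springer; 1998.

[24] Katok A, Hasselblatt B. Introduction to the modern theory of dynamical systems. Cambridge: Cambridge University Press; 1995.

[25] Dicker L, Huang B, Lin X. Variable selection and estimation with the seamless-$L_0$ penalty. Statist Sinica. 2013;23:929–962.
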